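# How Much Capacity Can the Time Horizon Buy? Zipf's Law and Its Breakpoint in the NNGP Kernels of Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

The function space of an infinitely wide, depth-$L$ ResNet with branch scale $\sqrt{T/L}$ grows with the time horizon $T$ in the large-depth limit, and raising $T$ has been proposed as a way past diminishing returns. We determine ***how much* is gained and *at what price***, for the neural network Gaussian process (NNGP) kernel at initialization on a sphere of fixed dimension $m$. Suppose one block has eigenvalues of order $j^{-a}$ with $a>1+2/m$, up to factors polynomial in its input variance. Then, for $1\le T\le L\le\infty$, the network has eigenvalues $j^{-1}\min(1,J/j)^{a-1}$, up to factors polynomial in its output variance. Here $J=G^{m/2}$, where $G$ is the gradient amplification. Bounded activations of this kind, and bounded activations with $\phi,\phi'$ Lipschitz, develop **Zipf's law** on $e^{\Omega(\sqrt T)}$ modes. They match, up to logarithms, a capacity–stability lower bound valid for every activation. For infinitely deep tanh ResNets we obtain the exact order $T^{2/\pi}j^{-1}(\log ej)^{1-4/\pi}$, for large $T$ and $j\le J^\theta$, $\theta<1$. The threshold $1+2/m$ is sharp. For $\phi(x)=\sqrt{x_+}$, the infinite-depth function space is the Sobolev space of order $m/2+(1+T/\sqrt{8\pi})^{-1/4}$, although at every fixed depth the decay exponent is independent of $T$.

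## 1 Introduction

Scaling laws describe the loss of a neural network as a power of the resources spent on it (Kaplan et al., 2020). In solvable models, this power is inherited from the eigenvalue decay of a kernel (Bahri et al., 2024; Bordelon et al., 2024). To decide whether an architectural parameter improves scaling in this regime, one has to know what it does to the spectrum.

For depth, the known answers are mostly negative. At any fixed depth, fully connected ReLU networks have the decay exponent of a shallow network (Bietti & Bach, 2021), and the same holds for many other activations (Holzmüller & Schölpple, 2026). Yao et al. (2025) propose a different parameter, the *time horizon* $T$ of an infinitely deep ResNet. Their Proposition 5 shows that the reproducing kernel Hilbert spaces (RKHS) $\mathcal H_T$ are nested, and their experiments suggest that the added capacity costs stability. Nesting, however, does not say whether the exponent changes, over which range of modes, or how much stability must be given up.

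We answer these questions with matching bounds and an explicit example. All results concern the NNGP kernel on a fixed-dimensional sphere, with width sent to infinity first. They describe training of the readout, not feature learning.

- **A broken power law.** Under the one-block hypothesis of Definition 1, with exponent $a>1+2/m$, the spectrum decays like $1/j$ up to a rank $J$ set by the backward pass, and like $j^{-a}$ afterwards. The bounds hold for all $1\le T\le L\le\infty$, up to factors polynomial in the output variance (Theorem 1).

- **A sharp capacity–stability trade-off.** Learning $s^{1-o(1)}$ modes in training time $s$ forces gradient amplification $s^{2/m-o(1)}$. Every bounded nonconstant $\phi$ with $\phi,\phi'$ Lipschitz attains this with $T=O(\log^2s)$ (Proposition 1, Corollary 1).

- **The exact law for sigmoids.** For tanh, erf and hard tanh at infinite depth and large $T$, we find the eigenvalues of rank at most $J^\theta$, $\theta<1$, up to constant factors (Theorem 2).

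- **A horizon-dependent exponent.** At the threshold $a=1+2/m$, the non-Lipschitz activation $\sqrt{x_+}$ has an infinite-depth exponent that moves continuously with $T$. We compute it, together with the crossover at depth $L\asymp\log j$ (Theorem 3).

## 2 Preliminaries

**ResNets with a time horizon.** We use the model of Yao et al. (2025) in its kernel regime:
$$f(\boldsymbol x)=\tfrac1{\sqrt n}\boldsymbol v^\top\boldsymbol h_L,\qquad \boldsymbol h_\ell=\boldsymbol h_{\ell-1}+\sqrt{\tfrac{T}{Ln}}\,\boldsymbol W_\ell\,\phi(\boldsymbol h_{\ell-1}),\qquad \boldsymbol h_0=\tfrac1{\sqrt d}\boldsymbol U\boldsymbol x .$$
All weights are independent standard Gaussians. Inputs are uniform on the sphere $\|\boldsymbol x\|^2=d$, of dimension $m=d-1\ge1$, and $\rho=\langle\boldsymbol x,\bar{\boldsymbol x}\rangle/d$. Throughout, $\phi$ is nonconstant, locally absolutely continuous and of at most linear growth.

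**The NNGP kernel.** For standard Gaussians $Z,Z'$ with correlation $r$, put
$$K_q(r)=\mathbb E[\phi(\sqrt qZ)\phi(\sqrt qZ')]=\sum_{i\ge0}a_i(q)r^i,\qquad \chi(q)=\mathbb E[\phi'(\sqrt qZ)^2].$$
The $a_i(q)$ are squared Hermite coefficients. Differentiating in $r$ replaces $\phi$ by $\sqrt q\,\phi'$, so $\sum_iia_i(q)=q\chi(q)$ (Daniely et al., 2016). As $n\to\infty$, the covariance of $f$ tends to $C_T(\rho)$ (Yang, 2019), where, with $\tau=T/L$,
$$C_0(\rho)=\rho,\qquad C_{t+\tau}=C_t+\tau K_{q_t}(C_t/q_t),\qquad q_t=C_t(1).\tag{1}$$
The case $L=\infty$ means the limiting equation $\partial_tC_t=K_{q_t}(C_t/q_t)$. We consider it when $\chi$ is finite or $\phi=\sqrt{x_+}$; see Lemma 1.

**Gradient amplification.** Let $G_0=1$ and $G_{t+\tau}=(1+\tau\chi(q_t))G_t$. By Eq. (1), $G_t=C_t'(1)$. At infinite depth, $G_T=\exp\int_0^T\chi(q_t)\,dt$. This is the second moment $\mathbb Eg_0^2$ of the backward SDE in Yao et al. (2025, Proposition 6), and it is our measure of instability.

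**Spectra.** For a kernel $\Phi$ on the sphere, $\lambda_k(\Phi)$ is its eigenvalue on harmonics of degree $k$, and $\mu_1(\Phi)\ge\mu_2(\Phi)\ge\cdots$ are its eigenvalues with multiplicity. We omit the argument when $\Phi=C_T$, so that $\sum_j\mu_j=q_T$. The RKHS equals the Sobolev space $H^s$, with equivalent norms, exactly when $\lambda_k\asymp(1+k)^{-2s}$. Constants in $\lesssim$ and $\asymp$ may depend on $\phi$, $d$ and fixed exponents. They do not depend on $T$ or $L$ unless stated.

## 3 Zipf's Law and the Capacity–Stability Trade-off

### 3.1 A Lower Bound on Gradient Amplification

Normalize the features to unit variance and train the readout by gradient flow on the population squared loss. After time $s$, the error along the $j$-th eigenfunction has been multiplied by $e^{-s\mu_j/q_T}$. We therefore measure capacity by the number of learned modes,
$$\mathcal N(s)=\#\{j:\mu_j\ge q_T/s\}\le s.$$

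**Proposition 1.** *If $\mathcal N(s)\ge2$, then $G_T/q_T\ge c\,\mathcal N(s)^{1+2/m}/s$, where $c>0$ depends only on $d$.*

This is a quantitative form of the smoothness bound of Stringer et al. (2019). Reaching $\mathcal N(s)=s^{1-o(1)}$ costs $G_T\ge s^{2/m-o(1)}$. For ReLU we have $G_T=q_T$, so $\mathcal N(s)\lesssim s^{m/(m+2)}$ at every horizon. We next show that other activations do convert gradient amplification into capacity at the best possible rate.

### 3.2 The Spectrum as a Broken Power Law

Our hypothesis involves a single block.

**Definition 1.** *The activation has **block exponent at least $a$** if, for some $A$, $\mu_j(K_q)\le(2q)^Aj^{-a}$ for all $q,j\ge1$. It has **block exponent exactly $a$** if, for some $A$, also $\mu_j(K_q)\ge(2q)^{-A}j^{-a}$ for all $q,j\ge1$.*

**Proposition 2.**

1. *If $\phi,\phi',\dots,\phi^{(l-1)}$ are Lipschitz, the block exponent is at least $1+2l/m$.*
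2. *If $\phi$ is piecewise linear with a finite, nonzero number of kinks, it is exactly $1+3/m$.*
3. *If $\phi$ is Lipschitz with block exponent exactly $a$, then $a>1+2/m$.*

**Theorem 1.** *Suppose the block exponent is at least $a>1+2/m$. There is $A=A(\phi,d,a)$ such that the following holds for every finite $T\ge1$ and every depth $T\le L\le\infty$. Put*
$$J=G_T^{m/2},\qquad P=(2q_T)^A .$$

1. *For all $j$, $\ \mu_j\le P\,j^{-1}\min(1,J/j)^{a-1}$.*
2. *For $j\le J/P$, $\ \mu_j\ge P^{-1}j^{-1}$.*
3. *If the block exponent is exactly $a$, then $\mu_j\ge P^{-1}j^{-1}\min(1,J/j)^{a-1}$ for all $j$.*

Thus no finite horizon $T\ge1$ changes an exact exponent $a>1+2/m$, even at infinite depth. What the horizon can do is postpone the onset of that exponent. The variance present at time $t$ has a component near harmonic degree $\sqrt{G_t}$, and the skip connections preserve it. As $G_t$ sweeps through the scales, every band of ranks below $J$ receives its share of variance, which is Zipf's law.

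This window is long when $G_T$ grows faster than every power of $q_T$. Boundedness of $\phi$ guarantees that it does.

**Corollary 1** (Bounded activations attain the trade-off). *Let $\phi$ be bounded with block exponent at least $a>1+2/m$; for example, let $\phi$ be bounded with $\phi,\phi'$ Lipschitz. Then $\log J\gtrsim\sqrt T$ for $1\le T\le L$. Fix $\theta>0$, and let $T\to\infty$ with $L\ge T$ and $j=\lceil J^\theta\rceil$. Then*
$$\mu_j=j^{-1+o(1)}\quad\text{if }\theta<1,\qquad \mu_j\le j^{-1-(a-1)(1-1/\theta)+o(1)}\quad\text{if }\theta>1.$$
*Moreover, at $L=\infty$, every large $s$ admits a horizon $T=O(\log^2s)$ with*
$$G_T=s^{2/m}\qquad\text{and}\qquad\mathcal N(s)\ge s/(\log s)^{O(1)}.$$

### 3.3 The Exact Law for Sigmoids

For standard sigmoids we can remove the factor $P$ and identify the correction to Zipf's law.

**Theorem 2.** *Let $L=\infty$. Suppose $\phi$ is odd, $\phi(+\infty)=1$, and $0\le\phi'(x)\lesssim e^{-c|x|}$ for some $c>0$. Then $\log J\sim m\|\phi'\|_{L^2(\mathbb R)}^2\sqrt{T/2\pi}$ as $T\to\infty$. For each $\theta\in(0,1)$ and all sufficiently large $T$,*
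$$\mu_j\asymp\frac{T^{2/\pi}}{j\,(\log ej)^{4/\pi-1}},\qquad1\le j\le J^\theta,$$
*with constants independent of $T$ and $j$.*

This covers tanh, erf and hard tanh. For tanh at any fixed $T\ge1$, Proposition 2 and Theorem 1 show that $\mu_j$ eventually decays faster than every power. The power law in Theorem 2 is therefore created by the horizon, and asymptotics in $j$ at fixed $T$ cannot detect it.

## 4 A Moving Exponent at the Critical Regularity

Theorem 1 requires $a>1+2/m$. The following example shows that equality cannot be allowed. At the threshold, the horizon does change the scaling exponent.

**Theorem 3.** *The activation $\phi(x)=\sqrt{\max(x,0)}$ has block exponent exactly $1+2/m$. Fix $T>0$, allow constants to depend on $T$, and put*
$$\alpha_T=\big(1+T/\sqrt{8\pi}\big)^{-1/4}.$$

1. *At $L=\infty$, $\ \mathcal H_T=H^{m/2+\alpha_T}$ with equivalent norms. In particular, $\mu_j\asymp j^{-1-2\alpha_T/m}$.*
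2. *If $j\to\infty$ with $L=o(\log j)$, in particular at fixed depth, then $\mu_j=j^{-1-2/m+o(1)}$.*
3. *If $j,L\to\infty$ with $\frac{2\log j}{mL}\to\xi\in(0,\infty)$, then $\mu_j=j^{-1-2\alpha_T(\xi)/m+o(1)}$. Here $\alpha_T(\xi)=y(1)/\xi$, where*
$$y'(x)=-\log\big(1+\gamma(x)y(x)\big),\qquad y(0)=\xi,\qquad\gamma(x)=\frac{T}{4(\sqrt{8\pi}+xT)}.\tag{2}$$
*As $\xi$ runs from $0$ to $\infty$, $\alpha_T(\xi)$ increases strictly from $\alpha_T$ to $1$.*

With this one activation, the horizon produces every exponent in $(1,1+2/m)$. No bounded kernel can go further, since its eigenvalues are summable. The inclusions $\mathcal H_T\subset\mathcal H_{T'}$ are all strict.

The gain has two costs. It requires depth at least logarithmic in the rank, by parts 2 and 3. It also has $G_T=\infty$, which Proposition 1 shows is unavoidable for an exponent below $1+2/m$.

## 5 Conclusions

We quantified the effect of the time horizon on the NNGP spectrum. Above the critical block exponent $1+2/m$, a finite horizon leaves the tail exponent unchanged. For bounded activations it creates a Zipf window ending at rank about $G_T^{m/2}$, the longest that the gradient amplification permits up to logarithms. At the critical exponent, an infinitely deep network can have a continuously tunable tail. Whether the Zipf window survives feature learning, and what width is needed to observe it, remain open.

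## References

- Azevedo, D., Menegatto, V. (2014). Sharp estimates for eigenvalues of integral operators generated by dot product kernels on the sphere. *J. Approx. Theory* 177.
- Bahouri, H., Chemin, J.-Y. (1994). Équations de transport relatives à des champs de vecteurs non-lipschitziens et mécanique des fluides. *Arch. Ration. Mech. Anal.* 127.
- Bahri, Y., et al. (2024). Explaining neural scaling laws. *PNAS*.
- Belfer, Y., et al. (2021). Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093.
- Bertoin, J., Le Gall, J.-F. (2000). The Bolthausen–Sznitman coalescent and the genealogy of continuous-state branching processes. *Probab. Theory Relat. Fields* 117.
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bordelon, B., Atanasov, A., Pehlevan, C. (2024). A dynamical model of neural scaling laws. *ICML*.
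- Daniely, A., Frostig, R., Singer, Y. (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Di Lillo, S., Marinucci, D., Salvi, M., Vigogna, S. (2024). Spectral complexity of deep neural networks. arXiv:2405.09541.
- Di Lillo, S., Marinucci, D., Salvi, M., Vigogna, S. (2025). Fractal and regular geometry of deep neural networks. arXiv:2504.06250.
- Hayou, S., et al. (2021). Stable ResNet. *AISTATS*.
- Holzmüller, D., Schölpple, M. (2026). Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*; arXiv:2506.22429.
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Liang, T., Tran-Bach, H. (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Poole, B., et al. (2016). Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Rosenthal, H. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.
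- Stringer, C., et al. (2019). High-dimensional geometry of population responses in visual cortex. *Nature* 571.
- Yang, G. (2019). Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*.
- Yang, G., Schoenholz, S. (2017). Mean field residual networks: On the edge of chaos. *NeurIPS*.
- Yao, Z., Wu, R., Gao, T. (2025). Understanding scaling laws in deep neural networks via feature learning dynamics. arXiv:2512.21075. Statement numbers refer to the version with this title.

## A Useful Mathematical Results

**Lemma 1** (Depth limit). *Suppose $\chi(q)<\infty$ for all $q\ge1$, or $\phi=\sqrt{x_+}$. The limiting equation has a unique solution, and $C_T$ is a power series on $[-1,1]$ with nonnegative summable coefficients. The quantities $C_T(\rho)$, $\mu_j$, $q_T$ and $G_T$ converge as $L\to\infty$.*

*Proof.* The map $q\mapsto K_q(1)$ is smooth and grows at most linearly, so $q_t$ is unique and global. The correlation $r=C_t/q_t$ obeys
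$$\dot r=\big(K_{q_t}(r)-rK_{q_t}(1)\big)/q_t.\tag{3}$$
The right side is continuous. If $\chi$ is finite, then $\chi$ is continuous by dominated convergence, and $|K_q'|\le q\chi(q)$. For the square root, the right side is log-Lipschitz in $r$, by Eq. (17) and $|K_q'(r)|\le K_q'(|r|)$. Osgood's criterion gives uniqueness and continuity in $\rho$. The Euler polygons of Eq. (1) are equicontinuous, so they converge to this solution.

By Vitali's theorem the coefficients converge, and continuity extends the limiting series to $\pm1$. Each $\lambda_k$ converges by dominated convergence. Since $\lambda_{k+2}\le\lambda_k$ (Lemma 2), so does each $\mu_j$. Convergence of $G_T$ follows from continuity of $\chi$; for the square root it is always infinite. $\square$

For a kernel $\Phi(\rho)=\sum_ip_i\rho^i$ with summable $p_i\ge0$, we regard $p$ as a measure on the integers and define
$$F(\Phi,N)=\sum_{i\ge N}p_i\,i^{-m/2},\qquad V_b(\Phi,N)=\sum_ip_i\min(1,i/N)^b .$$

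**Lemma 2** (From coefficients to eigenvalues). *We have $\lambda_{k+2}(\Phi)\le\lambda_k(\Phi)$. For $k,x,b\ge1$, the sum $\Lambda_k=\lambda_k(\Phi)+\lambda_{k+1}(\Phi)$ satisfies*
$$F(\Phi,k^2)\lesssim\Lambda_k\lesssim F(\Phi,x)+k^{-m-2b}\sum_{i<x}i^bp_i.\tag{4}$$
*Consequently, with $N=j^{2/m}$ and a constant $c_0\ge1$,*
$$\mu_j(\Phi)\gtrsim F(\Phi,c_0N)\qquad(j\ge1),\tag{5}$$
$$\mu_j(\Phi)\lesssim F(\Phi,x)+\frac1j\sum_{i<x}(i/N)^bp_i,\qquad\mu_j(\Phi)\lesssim\frac{V_b(\Phi,N)}j\qquad(j\ge2).\tag{6}$$
*The constants depend only on $d$ and $b$.*

*Proof.* The eigenvalue $\beta_{i,k}$ of $\rho^i$ in degree $k$ vanishes unless $i\ge k$ and $i\equiv k\pmod2$. In that case the Funk–Hecke formula gives (Azevedo & Menegatto, 2014)
$$\beta_{i,k}=\frac{i!\,\Gamma(d/2)}{2^i\,(\frac{i-k}2)!\,\Gamma(\frac{i+k+d}2)},\qquad\frac{\beta_{i,k+2}}{\beta_{i,k}}=\frac{i-k}{i+k+d}.$$
This proves monotonicity.

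Let $i\ge1$, and let $l_0\in\{0,1\}$ and $k'\in\{k,k+1\}$ have the parity of $i$. Stirling's formula gives $\beta_{i,l_0}\asymp i^{-m/2}$. If $k'\le i$, we reach $\beta_{i,k'}$ by multiplying by the ratios at $l=l_0,l_0+2,\dots,k'-2$. Each is at most $e^{-l/i}$, and these $l$ sum to at least $k^2/8-1/2$. Hence
$$\beta_{i,k'}\lesssim i^{-m/2}e^{-k^2/(8i)}\lesssim\min\big(i^{-m/2},\,k^{-m-2b}i^b\big).$$
If $i\ge k^2$, each of the at most $k$ ratios has reciprocal $1+O(1/k)$, so $\beta_{i,k'}\gtrsim i^{-m/2}$. This proves Eq. (4).

The harmonics of degrees $k',k'-2,\dots$ span dimension $\binom{k'+m}m\ge k^m/m!$. Thus $\mu_j(\Phi)\ge\Lambda_k/2$ for $k=\lceil(m!j)^{1/m}\rceil$, which gives Eq. (5). For $j\ge2$, take the largest $k\ge1$ such that the harmonics of degree below $k$ span dimension less than $j$. Then $k\asymp j^{1/m}$ and $\mu_j(\Phi)\le\Lambda_k$. This gives the first bound in Eq. (6), and $x=N$ gives the second. $\square$

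**Lemma 3** (A Tauberian bound). *For $N,B\ge1$, we have $\Phi(1)-\Phi(1-1/N)\asymp V_1(\Phi,N)$ and*
$$p([N,B^2N])\ge V_1(\Phi,BN)-B^{-1}V_1(\Phi,N)-V_1(\Phi,B^2N).\tag{7}$$
*In particular, suppose $\Phi(1)-\Phi(1-1/N)\asymp SN^{-\alpha}$ for $N\ge N_0$, with $0<\alpha<1$. Then $p([N,B^2N])\gtrsim SN^{-\alpha}$ for $N\ge N_0$, where $B$ depends only on $\alpha$ and the implied constants.*

*Proof.* The first claim follows from $1-(1-1/N)^i\asymp\min(1,i/N)$. For Eq. (7), split the sum $V_1(\Phi,BN)$ at $N$ and $B^2N$. Finally, $B^{-\alpha}$ dominates $B^{-1}+B^{-2\alpha}$ for large $B$. $\square$

The next inequality is of the type of Rosenthal (1970). We need its leading constant to be arbitrarily close to $1$, because that constant is exponentiated along the depth.

**Lemma 4.** *Let $\sigma>1$, $b\ge1$ and $w(x)=\min(1,x/N)^b$. Let $S$ be a sum of $i$ independent copies of an integrable $X\ge0$. Then*
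$$\mathbb Ew(S)\le\sigma\,i\,\mathbb Ew(X)+c_{b,\sigma}\,w(\mathbb ES).$$

*Proof.* We may assume $\mathbb ES>0$. Let $S^{(y)}$ be the sum of those summands that are at most $y$. Put $B=\max(1,e^b/\log\sigma)$ and $y_0=B\,\mathbb ES$. Since $e^{bx/y}\le1+e^bx/y$ on $[0,y]$,
$$\mathbb Ee^{bS^{(y)}/y}\le\exp(e^b\,\mathbb ES/y)\le\sigma\qquad(y\ge y_0).$$
Also $w(y+z)\le w(y)e^{bz/y}$ for $z\ge0$.

If all summands are at most $y_0$, then $w(S)\le w(y_0+S^{(y_0)})$. This event contributes at most $\sigma w(y_0)\le\sigma B^bw(\mathbb ES)$.

Otherwise, some $X_l>y_0$ is a largest summand. Condition on $X_l=y$ and apply the exponential bound to the other summands, truncated at $y$. Each $l$ contributes at most $\sigma\mathbb Ew(X)$. $\square$

## B The Broken Power Law — Proofs for Sections 3.1 and 3.2

*Proof of Proposition 1.* At finite depth, $V_1(C_T,N)\le C_T'(1)/N=G_T/N$. Hence Eq. (6) gives $\mu_j\lesssim G_Tj^{-1-2/m}$ for $j\ge2$, and this passes to $L=\infty$. Take $j=\mathcal N(s)$. $\square$

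### B.1 A Single Block — Proof of Proposition 2

For $a>1$, put $\sigma=m(a-1)/2$ and $b=\sigma+1$. In this subsection, $X\lessapprox Y$ means $X\le(2q)^AY$ for some $A=A(\phi,d,a)$. Note that $K_q(1)\lessapprox1$.

**Lemma 5.** *The block exponent is at least $a$ if and only if*
$$\textstyle\sum_{i\ge x}a_i(q)\lessapprox x^{-\sigma}\qquad(x\ge1).\tag{8}$$
*In that case $V_b(K_q,y)\lessapprox y^{-\sigma}$ for all $y>0$, and the exponent is exactly $a$ if and only if*
$$F(K_q,x)\gtrapprox x^{-m/2-\sigma}\qquad(x\ge1).\tag{9}$$

*Proof.* Eq. (8) extends trivially to $0<x<1$. It gives
$$V_b(K_q,y)=by^{-b}\int_0^yx^{b-1}\sum_{i\ge x}a_i(q)\,dx\lessapprox y^{-\sigma},$$
and then Eq. (6) gives $\mu_j(K_q)\lessapprox j^{-a}$. Conversely, this eigenvalue bound and Eq. (5) give $F(K_q,x)\lessapprox x^{-m/2-\sigma}$. Summing over dyadic blocks yields Eq. (8).

By Eq. (5), Eq. (9) implies $\mu_j(K_q)\gtrapprox j^{-a}$. For the converse, note that $\sum_{i<x}i^ba_i(q)\le x^bV_b(K_q,x)\lessapprox x$. The first bound in Eq. (6) then gives
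$$j^{-a}\lessapprox F(K_q,x)+j^{-a}\,x/j^{2/m}.$$
Choose $j\ge2$ with $j^{2/m}/x$ of the order of a sufficiently large fixed power of $2q$. The last term is absorbed, and Eq. (9) follows. $\square$

For part 1 of Proposition 2, we have $\sum_ii(i-1)\cdots(i-l+1)a_i(q)=q^l\,\mathbb E[\phi^{(l)}(\sqrt qZ)^2]\lesssim q^l$. Markov's inequality gives Eq. (8) with $\sigma=l$.

For part 2, the kernel $K_q'$ has coefficients $(i+1)a_{i+1}(q)$, and
$$K_q'(1)-K_q'(1-1/N)=\tfrac q2\,\mathbb E\big(\phi'(\sqrt qZ)-\phi'(\sqrt qZ')\big)^2 .$$
Write $Z,Z'=U\pm W$, with $U,W$ independent of variances $1-\frac1{2N}$ and $\frac1{2N}$. A given point separates $Z$ from $Z'$ with probability $O(N^{-1/2})$, so the display is $O(qN^{-1/2})$.

For a kink $z$, the event $|U-z/\sqrt q|<N^{-1/2}\le|W|\le2N^{-1/2}$ has probability $\gtrsim N^{-1/2}$. If $N\ge c_1q$, with $c_1$ a large constant, then on this event $z$ is the only kink between $\sqrt qZ$ and $\sqrt qZ'$. The display is therefore $\asymp qN^{-1/2}$ for $N\ge c_1q$. Lemma 3 gives Eq. (8) with $\sigma=3/2$, and Eq. (9) for $x\ge c_1q$. Smaller $x$ follow from $F(K_q,x)\ge F(K_q,c_1qx)$.

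For part 3, summability of the eigenvalues gives $a>1$. Since $\sum_iia_i(1)<\infty$, we have $F(K_1,x)=o(x^{-m/2-1})$. Thus Eq. (9) forces $\sigma>1$. $\square$

### B.2 The Whole Network — Proof of Theorem 1

By Lemma 1, it suffices to treat finite $L$ with constants independent of $L$. Now $\sigma>1$ and $\tau\le1$, and $\lessapprox$ hides a fixed power of $2q_T$.

Eq. (8) gives $\chi(q)\lessapprox1$ for $1\le q\le q_T$. Since $\phi^2$ is bounded below on some interval, $K_q(1)\gtrsim q^{-1/2}$. Hence $q_T\gtrsim Tq_T^{-1/2}$, so $T\lessapprox1$.

Let $p_t$ be the coefficient measure of $C_t$. It has mass $q_t$ and first moment $G_t$. Let $S_i$ be a sum of $i$ independent variables with law $p_t/q_t$. Then Eq. (1) reads
$$p_{t+\tau}=p_t+\tau\sum_ia_i(q_t)\,\mathrm{Law}(S_i).\tag{10}$$
In particular, $p_t$ increases with $t$.

**Upper bound.** Fix $N\ge1$ and put $v_t=V_b(C_t,N)$. Apply Lemma 4 to Eq. (10), using $\sum_iia_i(q)=q\chi(q)$ and $\mathbb ES_i\le iG_t$:
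$$v_{t+\tau}\le(1+\sigma\tau\chi(q_t))\,v_t+c_{b,\sigma}\,\tau\,V_b(K_{q_t},N/G_t).$$
By Bernoulli's inequality, the first factor is at most $(G_{t+\tau}/G_t)^\sigma$. By Lemma 5, the last term is $\lessapprox\tau(G_t/N)^\sigma$. Divide by $G_{t+\tau}^\sigma$ and sum, starting from $v_0=N^{-b}$. Since $T\lessapprox1$,
$$p_t([N,\infty))\le V_b(C_t,N)\lessapprox(G_t/N)^\sigma.\tag{11}$$
Eq. (6) now gives $\mu_j\lessapprox j^{-1}(J/j)^{a-1}$ for $j\ge2$. The trace gives $\mu_j\le q_T/j$ for all $j$. This proves part 1.

**The Zipf window.** For $R\ge1$, Eq. (11) gives $\sum_{i>RG_t}ip_{t,i}\lessapprox G_tR^{1-\sigma}$. Also $\sum_{i<G_t/R}ip_{t,i}\le q_TG_t/R$. Let $R$ be a fixed power of $2q_T$ that makes both sums at most $G_t/4$. At least half of the first moment lies in the remaining range, so
$$p_t([G_t/R,\,RG_t])\ge1/(2R)\qquad\text{for all }t\le T.\tag{12}$$

Let $1\le N\le G_T/R$, and let $t$ be the first grid time with $G_t\ge RN$. One step multiplies $G$ by a factor $\lessapprox1$, so $G_t\lessapprox N$. Since $p_T\ge p_t$,
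$$F(C_T,N)\ge(RG_t)^{-m/2}/(2R)\gtrapprox N^{-m/2}.\tag{13}$$
With Eq. (5), this proves part 2.

**The tail.** Assume Eq. (9), and let $N\ge\max(1,G_T/R)$. Put $\bar\chi=\max(1,\sup_{1\le q\le q_T}\chi(q))$. Let $I$ consist of the last $\lceil1/(\tau\bar\chi)\rceil$ grid times before $T$; there are that many because $T\ge1$. Then $\tau|I|\gtrapprox1$, and $G_T/G_t\le e(1+\bar\chi)\lessapprox1$ on $I$.

Fix $t\in I$ and $i\ge x_t:=16Rq_T(1+RN/G_t)$. By Eq. (12), the number of summands of $S_i$ that are at least $G_t/R$ is binomial with mean at least $8(1+RN/G_t)$. Chebyshev's inequality gives $\mathbb P(S_i\ge N)\ge1/2$. Markov's inequality gives $\mathbb P(S_i>4iG_T)\le1/4$. Thus $N\le S_i\le4iG_T$ with probability at least $1/4$.

Since $x_t\lessapprox N/G_T$, Eqs. (9) and (10) yield
$$F(C_T,N)\ge\frac\tau4(4G_T)^{-m/2}\sum_{t\in I}F(K_{q_t},x_t)\gtrapprox N^{-m/2}(G_T/N)^\sigma .$$
Together with Eqs. (13) and (5), this proves part 3. $\square$

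*Proof of Corollary 1.* Boundedness gives $q_T\le1+T\|\phi\|_\infty^2$. Since $\phi$ is nonconstant, $\phi'^2$ has positive integral on some bounded interval, so $\chi(q)\gtrsim q^{-1/2}$. Thus $\log G_T\gtrsim T/\sqrt{q_T}\gtrsim\sqrt T$, and $Pq_T\le(\log J)^{O(1)}$ for large $T$. The eigenvalue claims follow from Theorem 1.

At $L=\infty$, $G_T$ is continuous in $T$, so we can choose $T=O(\log^2s)$ with $J=s$. Part 2 of Theorem 1 gives $\mu_j\ge q_T/s$ for all $j\le s/(Pq_T)$. $\square$

## C Sigmoids — Proof of Theorem 2

We estimate $C_T'$ near $1$ and then recover the coefficients. Here $\dot q_t=1-O(q_t^{-1/2})$ and $\dot q_t\gtrsim1$, so $q_t\asymp1+t$ and $q_t\sim t$.

**The separation of two inputs.** For $0<\varepsilon\le1$, put $D_t=q_t-C_t(1-\varepsilon)\in[\varepsilon,q_t]$. Let $M(q,D)=K_q'(1-D/q)/q$. Then
$$\dot D_t=\int_0^{D_t}M(q_t,y)\,dy,\qquad\partial_t\log C_t'(1-\varepsilon)=M(q_t,D_t).$$
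The bivariate Gaussian density gives
$$M(q,D)=\frac1{2\pi\sqrt{D(2q-D)}}\iint\phi'(x)\phi'(y)\,e^{-\frac{(x-y)^2}{4D}-\frac{(x+y)^2}{4(2q-D)}}\,dx\,dy.\tag{14}$$
Define
$$\psi(D)=\frac1{2\pi\sqrt{2D}}\iint\phi'(x)\phi'(y)\,e^{-\frac{(x-y)^2}{4D}}\,dx\,dy,\qquad\Psi(D)=\int_0^D\psi .$$
The function $\psi$ is positive and extends continuously to $\psi(0)=\|\phi'\|_2^2/\sqrt{2\pi}$. The double integral tends to $4$ as $D\to\infty$. Hence $\psi(D)\asymp(1+D)^{-1/2}$ and $\Psi(D)\asymp\min(D,\sqrt D)$.

That double integral is $\asymp\min(1,\sqrt D)$. With an extra factor $(x+y)^2$ it is still $\lesssim\min(1,\sqrt D)$, because $\phi'$ is bounded and $(1+x^2)\phi'$ is integrable. Jensen's inequality in Eq. (14) therefore gives, for $0\le D\le q$,
$$M=q^{-1/2}\psi(D)\,e^{O((1+D)/q)},\qquad\dot D=q^{-1/2}\Psi(D)\,e^{O((1+D)/q)}.\tag{15}$$
At $D=0$ this yields $\log G_T\sim2\psi(0)\sqrt T$, which is the claim about $J$.

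Let $t_1$ be the time at which $D_t=1$. It decreases in $\varepsilon$, and by Eq. (15),
$$\int_\varepsilon^1\frac{dD}{\Psi(D)}=\int_0^{t_1}q_t^{-1/2}\,dt+O(1).$$
So $2\psi(0)\sqrt{t_1}\sim\log(1/\varepsilon)$ as $\varepsilon\to0$, and $\sqrt{1+t_1}\asymp\log(e/\varepsilon)$ on $(0,1]$.

Fix $\theta'\in(\theta,1)$, put $N_*=G_T^{\theta'}$, and define $t_2$ by $1+t_2=(1+t_1)/\theta'$. For $\varepsilon\ge1/N_*$ we have $t_1\le(\theta'^2+o(1))T$. Hence $t_2\le T$ for large $T$.

**Before $t_2$.** By Eq. (15), the derivatives of $\log C_t'(1-\varepsilon)$ and $\log\Psi(D_t)$ differ by $O(q_t^{-3/2}\sqrt{1+D_t})$. This error has bounded integral on $[0,t_1]$, where $D_t\le1$. It also has bounded integral on $[t_1,t_2]$, where it is $O(1/q_t)$. On the latter interval, $\partial_t\sqrt{D_t}\asymp q_t^{-1/2}$. It follows that $D_{t_2}\asymp q_{t_2}\asymp\log^2(e/\varepsilon)$, and
$$C_{t_2}'(1-\varepsilon)\asymp\Psi(D_{t_2})/\Psi(\varepsilon)\asymp\varepsilon^{-1}\log(e/\varepsilon).$$

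**After $t_2$.** Put $r_t=1-D_t/q_t$. Oddness gives $K_q(0)=0$, hence $K_q(r)\le rK_q(1)$ on $[0,1]$. By Eq. (3), $r_t$ is nonincreasing, so $0\le r_t\le1-c$ for $t\ge t_2$ and a constant $c>0$.

Eq. (14) gives $M\le2/(\pi q\sqrt{1-r^2})$. Integrating, $K_q(r)\le\frac2\pi\arcsin r\le(1-c')r$ on $[0,1-c]$, for some $c'>0$. Thus $\dot r\le r(-c'/q+O(q^{-3/2}))$, which implies $\int_{t_2}^Tr_t^2\,dt/q_t=O(1)$.

On the same range, Eq. (14) gives $M=\frac2{\pi q}(1+O(r^2+1/q))$. Since $1/q=\dot q/q+O(q^{-3/2})$,
$$\int_{t_2}^TM\,dt=\frac2\pi\log\frac{q_T}{q_{t_2}}+O(1).$$
Combining the two stages, with $\Xi(N)=T^{2/\pi}(\log eN)^{1-4/\pi}$,
$$g(N):=C_T'(1-1/N)\asymp N\,\Xi(N),\qquad1\le N\le N_*.\tag{16}$$

**From the derivative to the eigenvalues.** Let $p$ be the coefficient measure of $C_T$. Then $\sum_{i\le N}ip_i\le e\,g(N)$. Since $\Xi$ decreases, dyadic summation gives
$$F(C_T,N)\lesssim N^{-m/2}\Xi(N)+q_TN_*^{-m/2}.$$
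For $N=j^{2/m}\le G_T^\theta$, the last term is at most $j^{-1}q_TJ^{\theta-\theta'}$. It is negligible because $\Xi(N)\ge\Xi(G_T)\gtrsim1$. Eq. (6) with $b=1$ and $x=N$ gives $\mu_j\lesssim\Xi(N)/j$.

For the lower bound, split the series $g(BN)$ at $N$ and $B^2N$. On the last part, use $1-\varepsilon\le(1-\varepsilon/2)e^{-\varepsilon/2}$. This gives
$$g(BN)\le e\,g(N)+B^2N\,p([N,B^2N])+e^{-(B-1)/2}g(2BN).$$
Suppose $2BN\le N_*$. By Eq. (16), the left side is $\gtrsim B(\log eB)^{1-4/\pi}N\Xi(N)$. The first and third terms on the right are $\lesssim N\Xi(N)$, uniformly in $B\ge1$. A large fixed $B$ therefore gives $p([N,B^2N])\gtrsim\Xi(N)$. For large $T$ this applies to $N=c_0j^{2/m}$ whenever $j\le J^\theta$, and Eq. (5) completes the proof. $\square$

## D The Critical Activation — Proof of Theorem 3

**One block.** By homogeneity, $K_q=\nu\sqrt q\,\kappa$, where $\nu=1/\sqrt{2\pi}$ and $\kappa(r)=\sum_i\kappa_ir^i$ satisfies $\kappa(1)=1$. Let $e_i=\mathbb E[\phi(Z)\mathrm{He}_i(Z)]$, so that $\kappa_i=e_i^2/(\nu\,i!)$. Direct integration gives
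$$e_0=2^{-3/4}\Gamma(3/4)/\sqrt\pi,\qquad e_1=2^{-1/4}\Gamma(5/4)/\sqrt\pi .$$
Gaussian integration by parts and $x\phi'(x)=\phi(x)/2$ give $e_{i+2}=(\frac12-i)e_i$. Hence
$$\kappa_i=\frac{\Gamma(\frac i2-\frac14)^2}{32\,\Gamma(\frac i2+\frac12)\,\Gamma(\frac i2+1)}=\frac1{8i^2}+O(i^{-3}).$$
Lemma 5 with $\sigma=1$ gives the block exponent. Summing the series and then integrating, we get for $0<\varepsilon\le1$
$$\kappa'(1-\varepsilon)=\tfrac18\log\tfrac1\varepsilon+O(1),\qquad\omega(\varepsilon):=\frac{1-\kappa(1-\varepsilon)}\varepsilon=\tfrac18\log\tfrac1\varepsilon+O(1).\tag{17}$$

**Infinite depth.** Solving $\dot q=\nu\sqrt q$ gives $q_t=(1+t/\sqrt{8\pi})^2$, so $\alpha_T=q_T^{-1/8}$. Eq. (3) becomes the autonomous equation $dr/d\log q=\kappa(r)-r$. For $\rho\in[0,1)$, the variable $u=-\log(1-r)$ satisfies
$$\frac{du}{d\log q}=1-\omega(e^{-u})=-\frac u8+O(1).$$
Therefore $u_T=\alpha_Tu_0+O(1)$, that is, $C_T(1)-C_T(1-\varepsilon)\asymp\varepsilon^{\alpha_T}$.

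To control both parities, we look at $\rho=-1$. Since $\kappa\ge0$ and $\kappa(0)>0$, the velocity $\kappa(r)-r$ is bounded below by a positive constant on $[-1,0]$. The trajectory from $-1$ thus reaches $-1+\varepsilon$ in time $O(\varepsilon)$. The flow is autonomous with speed at most $2$, so $C_T(-1+\varepsilon)-C_T(-1)=O(\varepsilon)$.

It follows that the even and odd parts $C_T^\pm$ each satisfy $C_T^\pm(1)-C_T^\pm(1-\varepsilon)\asymp\varepsilon^{\alpha_T}$ for small $\varepsilon$. Apply Lemma 3 and Eq. (4), with $b=1$ and $x=k^2$, to each part. This gives $\lambda_k\asymp k^{-m-2\alpha_T}$ for all large $k$. The remaining eigenvalues are positive because $\lambda_k\ge\lambda_{k+2}$. This proves part 1.

**Small depth.** Let $N=j^{2/m}$ and $D_t=q_t-C_t(1-1/N)$. Eq. (1) gives
$$D_{t+\tau}=D_t\big(1+\tau\nu q_t^{-1/2}\,\omega(D_t/q_t)\big).\tag{18}$$
Here $D_t\ge1/N$, and $q_t$ is bounded uniformly in $L$. So $D_T\le N^{-1}(1+O(\log(eN)/L))^L$, which is $N^{-1+o(1)}$ when $L=o(\log N)$. Lemma 3 and Eq. (6) give the upper bound in part 2. The coefficients of $C_T$ dominate those of $\tau\nu\kappa$, so Eq. (5) gives $\mu_j\gtrsim L^{-1}j^{-1-2/m}$. This is the matching lower bound.

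**The crossover.** Put $y_\ell=L^{-1}\log(q_{\ell\tau}/D_{\ell\tau})\ge0$. By Eqs. (17) and (18),
$$y_{\ell+1}=y_\ell-\frac1L\log\Big(1+\frac{T\nu}{8\sqrt{q_{\ell\tau}}}\,y_\ell\Big)+O(L^{-2}).$$
The coefficient of $y_\ell$ inside the logarithm is $\gamma(\ell/L)+o(1)$, uniformly in $\ell$. This is an Euler scheme for Eq. (2), whose right side is Lipschitz on $y\ge0$. Writing $Y(\xi)=y(1)$ and using Lemma 3, we obtain
$$V_1(C_T,N)=e^{-L(Y(\xi)+o(1))}\qquad\text{whenever }L^{-1}\log N\to\xi .$$
Eq. (6) gives the upper bound in part 3.

Differentiating Eq. (2) in its initial value gives
$$Y'(\xi)=\exp\Big(-\int_0^1\frac{\gamma(x)}{1+\gamma(x)y(x)}\,dx\Big)\in(0,1).$$
Fix $\eta>0$, and apply Eq. (7) with $N=c_0j^{2/m}$ and $B=e^{\eta L}$. Its first term dominates, because $Y(\xi+\eta)$ is smaller than both $Y(\xi)+\eta$ and $Y(\xi+2\eta)$. By Eq. (5),
$$\mu_j\ge j^{-1}e^{-L(m\eta+Y(\xi+\eta)+o(1))}.$$
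Letting $\eta\to0$ gives the lower bound.

Finally, $y(x)$ increases strictly in $\xi$, and $y(x)\ge\xi e^{-\int_0^1\gamma}$. Thus $Y'$ increases strictly from $e^{-\int_0^1\gamma}=\alpha_T$ to $1$. Since $Y(0)=0$, so does $Y(\xi)/\xi$. $\square$

## E Related Work

**Spectra at fixed depth.** Bietti & Bach (2021) and Holzmüller & Schölpple (2026) determine tail exponents of fully connected networks from expansions of the kernel at $\pm1$. Belfer et al. (2021) treat the tangent kernel of ReLU ResNets. The preservation of the tail exponent in Theorem 1 is in the same spirit. The additional content is the dependence on the horizon, which gives the Zipf window and locates its end.

**Infinite-depth kernels.** Hayou et al. (2021) obtain the kernel ODE, universality and an RKHS hierarchy for ReLU. Yao et al. (2025) extend the hierarchy to Lipschitz activations and raise the capacity–stability trade-off studied here. We use only their model at initialization, and none of their results on training.

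**Signal propagation.** Poole et al. (2016) connect gradient growth with expressivity. Di Lillo et al. (2024) study how moments of the angular power spectrum grow with depth in fully connected networks, which is the closest precedent for Eq. (12). For tanh ResNets, the $e^{\Theta(\sqrt L)}$ gradient growth and the role of $2/\pi$ in the decay of correlations go back to Yang & Schoenholz (2017), who also study powers of ReLU. Their estimates concern fixed pairs of inputs. Theorem 2 needs estimates that are uniform down to separations $e^{-\Theta(\sqrt T)}$.

**Branching and critical regularity.** Reading composed kernels as generating functions of branching processes, as in Eq. (10), follows Liang & Tran-Bach (2022). For rough activations such as the step function, the regularity index is known to fall geometrically with depth (Holzmüller & Schölpple, 2026; Di Lillo et al., 2025). The latter work leaves the critical index outside its two classes (Remark 3.7), and Theorem 3 lies exactly there. Its mechanism has classical counterparts in the loss of Hölder regularity under log-Lipschitz flows (Bahouri & Chemin, 1994) and in Neveu's branching process (Bertoin & Le Gall, 2000).

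**Summary.** Earlier work describes the spectral tail at a given depth, or the evolution of moments and correlations with depth. The results here follow individual eigenvalues jointly in rank, horizon and depth.
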